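\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ox}{\otimes}
\newcommand{\frob}{\mathrm{F}}
\newcommand{\Smin}{S_p^{\min}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

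\title{Late additivity violations and the failure of the\\ two-letter conjecture for minimum output entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hastings conjectured that additivity holds for all quantum channels of the form $\cF\ox\overline{\cF}$. For a channel with real Kraus operators, this would mean that if some tensor power violates additivity of the minimum output entropy, then two copies already do. The R\'enyi version of the conjecture was recently proved for integer orders $p\ge2$ and for $p=\infty$. We show that it fails at every other positive order, including the von Neumann entropy, and that no larger number can replace two. For each such $p$ and all integers $k\ge2$ and $r\ge1$, there is a finite-dimensional real channel whose minimum output R\'enyi $p$-entropy is additive on up to $k$ copies and strictly subadditive on $k+1$ copies. For this channel, no normalized tensor train input of rank at most $r$ exhibits a violation on any number of copies. We also obtain real channels whose Holevo quantity first becomes superadditive on $k+1$ uses. The construction is probabilistic, and the channel depends on $p$, $k$ and $r$.
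\end{abstract}

\section{Introduction}
The minimum output R\'enyi entropy of a quantum channel $\cN$ is
\[
\Smin(\cN)=\min_\rho S_p(\cN(\rho)),\qquad S_p(\sigma)=\frac{1}{1-p}\log\tr\sigma^p,
\]
where the limit $p=1$ is the von Neumann entropy. Product inputs give $\Smin(\cN^{\ox n})\le n\Smin(\cN)$. We say that $\cN$ \emph{violates additivity on $n$ copies} if this inequality is strict. The dimension of the input space is exponential in $n$, so it matters how many copies must be examined to find a violation.

In the paper that disproved additivity at $p=1$, Hastings~\cite[Eq.~(14)]{Has09} proposed an answer. His \emph{two-letter conjecture} says that additivity is restored once a channel $\cF$ is paired with its complex conjugate, because entanglement among three or more inputs should be of no use. The weakest form of this statement for the minimum output entropy is
\begin{equation}\label{eq:twoletter}
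\Smin\big((\cF\ox\overline{\cF})^{\ox n}\big)=n\,\Smin(\cF\ox\overline{\cF})\qquad\text{for all channels $\cF$ and all $n$.}
\end{equation}
A channel is \emph{real} if it has real Kraus operators. Such a channel equals its conjugate, so \eqref{eq:twoletter} would reduce all of its tensor powers to the second one. In this paper we determine the orders $p\in(0,\infty]$ at which \eqref{eq:twoletter} holds.

\subsection{Applications}
The question arises in two settings.

\paragraph{Low-rank search for violations}
Peng, Zhu, Gao, Wang and Yuan~\cite[\S5.2]{PZGWY25} look for violations on many copies by restricting the input to normalized tensor train (NTT) tensors of small rank. They test two real channels at $p=2$ and find none. To interpret such a search, one needs to know whether many copies can reveal a violation that few copies do not, and whether a violation can stay hidden from low-rank inputs of every length.

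\paragraph{Classical capacity}
The classical capacity of a channel is the limit of $\chi(\cN^{\ox n})/n$, where $\chi$ is the Holevo quantity. If a fixed number of uses always revealed superadditivity, one optimization problem would tell whether entangled codewords raise the capacity.

\subsection{Related work and motivation}
Additivity was disproved for large $p$ by Werner and Holevo~\cite{WH02}, for all $p>1$ by Hayden and Winter~\cite{HW08}, and for $p=1$ by Hastings~\cite{Has09}. Counterexamples are now known for all $p\ge0$~\cite{LLNW26}, and large gaps have been obtained in~\cite{Wang26,ZZCW26}. These violations are exhibited on a product of two channels. Montanaro~\cite{Mon13} showed that further copies of a random channel give only a limited gain.

The closest result is the recent preprint~\cite{Conj26}, which proves \eqref{eq:twoletter} for every integer $p\ge2$ and for $p=\infty$. Its proof writes integer output moments as injective tensor norms. That representation is not available at $p=1$ or at non-integer orders, and to our knowledge \eqref{eq:twoletter} has been open there. For the Holevo quantity, the preprint~\cite{Reg26} gives channels whose capacity is not attained at any finite block length. That result concerns how long the gain in $\chi$ continues, whereas we study $\Smin$ and ask how late the gain can begin. An unbounded number of uses is known to be necessary for the coherent and the private information~\cite{CEMOPS15,ES15}.

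Several of our ingredients come from earlier work. The building blocks are noisy versions of the complementary random unitary channels of~\cite{Has09}. We bound their outputs in Frobenius norm, as Collins~\cite{Col18} and Collins and Youn~\cite{CY22} do with Haagerup inequalities for free groups and their products. Direct sums of channels were used for additivity problems by Fukuda and Wolf~\cite{FW07}, and a switch controlled by the sender also appears in~\cite{CEMOPS15,ES15}. For $p>2$ we use the fact that non-integer entrywise powers do not preserve positive semidefiniteness, due to FitzGerald and Horn~\cite{FH77}.

There are two difficulties. First, the channel must be exactly additive on $k$ copies, which requires a bound over all entangled inputs. Second, a copy of a real channel can always be entangled with a second copy of itself, and the construction must make this useless. By~\cite{Conj26}, any such construction has to break down at the integers $p\ge2$.

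\subsection{Contributions}
Our main result is the following.

\begin{theorem}[late violations]\label{thm:main}
Let $p\in(0,\infty)\setminus\{2,3,4,\dots\}$, and let $k\ge2$ and $r\ge1$ be integers. There is a finite-dimensional real channel $\cN$ such that
\begin{enumerate}
\item[(i)] $\Smin(\cN^{\ox n})=n\Smin(\cN)$ for all $n\le k$;
\item[(ii)] $\Smin(\cN^{\ox n})<n\Smin(\cN)$ for all $n\ge k+1$;
\item[(iii)] $S_p\big(\cN^{\ox n}(\ket\psi\bra\psi)\big)\ge n\Smin(\cN)$ for every $n$ and every NTT tensor $\psi$ of rank at most $r$, with one core for each copy of $\cN$.
\end{enumerate}
\end{theorem}

Taking $p=1$, $k=2$ and $\cF=\cN$ disproves the two-letter conjecture. Together with~\cite{Conj26}, the theorem gives the classification in Table~\ref{tab:orders}. It also gives real channels whose Holevo quantity is additive on $k$ uses and superadditive on $k+1$ uses.

\begin{table}[htbp]
\centering\small
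\caption{Additivity of $\Smin$ according to the order $p\in(0,\infty]$.}
\label{tab:orders}
\begin{tabular}{lcc}
\toprule
 & $p\in\{2,3,\dots\}\cup\{\infty\}$ & $p=1$ or $p$ non-integer\\
\midrule
Two-letter identity \eqref{eq:twoletter} & true & false\\
First violation of a real channel, if any & at $n=2$ & can be at any $n\ge3$\\
Reference & \cite{Conj26} & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

The proof constructs very noisy channels that we call \emph{locks} and \emph{keys}. A lock and its own key lower their joint output entropy by sharing entanglement. No other combination contributes a comparable amount, and in particular two copies of one lock do not. In each use of $\cN$, the sender chooses a hub made of $k$ locks, or one of the $k$ keys, or an idle channel. The hub and the keys carry entropy costs, which are tuned so that $k$ uses can at best break even. Any $k$ uses that include a hub leave out one of the keys, and adding that key produces a net gain.

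\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and collects entropy estimates. Section~\ref{sec:locks} constructs the locks and keys. Section~\ref{sec:late} proves Theorem~\ref{thm:main}, and Section~\ref{sec:apps} derives its consequences. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}
This section sets up the notation and introduces a convex functional that measures entropy near the maximally mixed state.

\subsection{Notation for channels and tensors}
All spaces are finite-dimensional, logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\frob$ for the Frobenius norm, and $\tau$ for the normalized trace. The maximally entangled vector is $\ket{\Omega_d}=d^{-1/2}\sum_{a=1}^d\ket{aa}$. Inputs are arbitrary complex states, also for real channels. A completely positive (CP) map is real exactly when its Choi matrix is real.

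An NTT tensor of rank at most $r$ is a unit vector $\psi$ in an $n$-fold tensor product whose Schmidt rank across each cut $\{1,\dots,i\}:\{i+1,\dots,n\}$ is at most $r$; see~\cite{PZGWY25}. Applying a linear map to one factor does not increase these ranks.

Fix $p\in(0,\infty)$ and $k\ge2$, and put $q=\max\{p,2\}$. The letter $C$ denotes constants that depend only on $p$, $k$ and any displayed subscript. The \emph{deficit} of a state $\sigma$ on $\CC^d$ and that of a channel $\Gamma$ are
\[
\Delta(\sigma)=\log d-S_p(\sigma),\qquad \Delta(\Gamma)=\max_\rho\Delta(\Gamma(\rho)).
\]
The deficit is nonnegative and additive on product states. It is also quasi-convex: the deficit of a mixture is at most the largest deficit of its components.

The \emph{direct sum} of channels $\cB_l$ acts on the direct sum of their input spaces. It measures the index $l$, applies $\cB_l$, and writes the result into the $l$th of mutually orthogonal output spaces. By quasi-convexity (cf.~\cite{FW07}),
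\begin{equation}\label{eq:directsum}
\Smin\Big(\big(\textstyle\bigoplus_l\cB_l\big)^{\ox n}\Big)=\min_{l_1,\dots,l_n}\Smin(\cB_{l_1}\ox\cdots\ox\cB_{l_n}).
\end{equation}

\subsection{Entropy near the maximally mixed state}
Define a convex function $\varphi:\RR\to[0,\infty)$ and a functional $Q$ on Hermitian matrices by
\[
\varphi(0)=\varphi'(0)=0,\qquad\varphi''(z)=p\,\max\{1+z,\tfrac12\}^{p-2},\qquad Q(Z)=\tau(\varphi(Z)).
\]
For $z\ge-\frac12$ we have $\varphi(z)=((1+z)^p-1-pz)/(p-1)$, which reads $(1+z)\log(1+z)-z$ at $p=1$. Hence a state $\sigma=(I+Z)/d$ with $Z\ge-\frac12I$ satisfies
\begin{equation}\label{eq:deficit}
\Delta(\sigma)=\frac{\log\big(1+(p-1)Q(Z)\big)}{p-1}=Q(Z)+O(Q(Z)^2)\quad\text{as }Q(Z)\to0,
\end{equation}
with $\Delta(\sigma)=Q(Z)$ at $p=1$. The deficit is increasing in $Q(Z)$. The functional $Q$ is convex and satisfies $Q(Z\ox I)=Q(Z)$. On a block-diagonal matrix with blocks of equal size, it is the average of its values on the blocks.

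\begin{lemma}\label{lem:Q}
For Hermitian $d\times d$ matrices the following hold.
\begin{enumerate}
\item[(a)] $Q(Z_1+\cdots+Z_j)\le C_j\sum_iQ(Z_i)$.
\item[(b)] $Q(A+B)\le(1+\varepsilon)Q(A)+C_\varepsilon Q(B)$ for every $\varepsilon>0$.
\item[(c)] $Q(Z)\le Cd^{-1}(\|Z\|_\frob^2+\|Z\|_\frob^q)$.
\item[(d)] $Q(Z)\le d^{-1}\varphi(\tr Z)$ if $Z\ge0$.
\item[(e)] $Q(Z)\ge d^{-1}\sum_i\varphi(\bra{e_i}Z\ket{e_i})$ for every orthonormal family $(e_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\ge1$, the ratio of $\max\{1+tz,\frac12\}$ to $\max\{1+z,\frac12\}$ lies in $[\frac12,t]$. Integrating twice gives $\varphi(tz)\le C_t\varphi(z)$. Convexity gives $Q(\sum_iZ_i)\le j^{-1}\sum_iQ(jZ_i)$, and (a) follows. For $0<t<1$, convexity and (a) give
\[
Q(A+B)\le(1-t)Q(A)+tQ(A+B/t)\le Q(A)+tC_2\big(Q(A)+Q(B/t)\big),
\]
and a small $t$ yields (b). Part (c) follows from $\varphi(z)\le C(z^2+|z|^q)$ and $q\ge2$. Part (d) holds because a convex function that vanishes at zero is superadditive on $[0,\infty)$. Part (e) is Jensen's inequality for each $e_i$, combined with $\varphi\ge0$.
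\end{proof}

\section{Locks and keys}\label{sec:locks}
In this section we state the properties that the building blocks must have and construct them from random orthogonal matrices. The ranges $p<2$ and $p>2$ need different constructions, but they share the same estimates.

\subsection{Definition}
A \emph{label} is a pair $(l,s)\in[k]\times\{0,1\}$, and $l$ is its \emph{color}. We consider real channels with a common output dimension $d$, written as
\begin{equation}\label{eq:Gamma}
\Gamma_{l,s}(\rho)=\frac1d\big(\tr(\rho)I+Z_{l,s}(\rho)\big),
\end{equation}
where the linear map $Z_{l,s}$ takes traceless values. We call $\Gamma_{l,0}$ a lock and $\Gamma_{l,1}$ its key.

A \emph{list} $\cL$ is a nonempty sequence of at most $k^2$ labels, with repetitions allowed. We write $\Gamma_\cL$ and $Z_\cL$ for the corresponding tensor products of maps. A list is \emph{matched} if it has length two and consists of $(l,0)$ and $(l,1)$ for one color $l$. If $\cL$ has length $j$, then
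\begin{equation}\label{eq:expansion}
d^j\,\Gamma_\cL(\rho)-I=\sum_{\emptyset\ne S\subseteq[j]}Z_{\cL|S}(\rho_S)\ox I,
\end{equation}
where $\cL|S$ and $\rho_S$ are the sublist and the reduced state at the positions in $S$.

\begin{definition}[system of locks and keys]\label{def:system}
The channels \eqref{eq:Gamma} form a \emph{system} with accuracy $\eta>0$ and constant $C_0$ if there is a number $g\in(0,\eta]$ such that the following hold for all labels, all lists $\cL$ and all states $\rho$.
\begin{enumerate}
\item[(P1)] The map $Z_{l,s}+\frac1{2k^2}\tr(\cdot)I$ is CP.
\item[(P2)] $\Delta(\Gamma_{l,0}\ox\Gamma_{l,1})\ge g$.
\item[(P3)] $Q(Z_\cL(\rho))\le C_0g$ if $\cL$ is matched, and $Q(Z_\cL(\rho))\le\eta g$ otherwise.
\item[(P4)] $\|Z_\cL(\rho)\|\le\eta$ if the colors in $\cL$ are pairwise distinct.
\end{enumerate}
\end{definition}

Property (P1) gives $d^j\Gamma_\cL(\rho)\ge(1-\frac1{2k^2})^jI\ge\frac12I$. Thus \eqref{eq:deficit} applies to every output of $\Gamma_\cL$.

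\begin{theorem}\label{thm:system}
If $p\in(0,\infty)\setminus\{2,3,\dots\}$, there is a constant $C_0=C_0(p,k)$ such that systems with constant $C_0$ exist for every accuracy $\eta>0$.
\end{theorem}

The rest of this section proves Theorem~\ref{thm:system}.

\subsection{Estimates for random orthogonal matrices}
Let $D$ be a large power of two and put $N=D^{4k^2+1}$. We use two known inequalities.

\paragraph{Martingale inequality}
For $\kappa\ge2$ and a random matrix $X$, put $\tnorm X=(\EE\,\tau|X|^\kappa)^{1/\kappa}$. If $\EE[Y\mid X]=0$, then
\begin{equation}\label{eq:martingale}
\tnorm{X+Y}^2\le\tnorm X^2+(\kappa-1)\tnorm Y^2;
\end{equation}
see~\cite{RX16} or~\cite[Proposition~4.3]{HNTW22}.

\paragraph{Concentration}
Equip $\mathrm{SO}(N)^K$ with the Haar measure and the metric $(\sum_a\|U_a-U_a'\|_\frob^2)^{1/2}$. Every $\ell$-Lipschitz real function $f$ satisfies
\begin{equation}\label{eq:concentration}
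\Pr(f\ge\EE f+1)\le\exp\big(-(N-2)/(24\ell^2)\big);
\end{equation}
see~\cite[Theorem~5.17]{Mec19}.

\begin{lemma}\label{lem:khintchine}
Let $U_1,\dots,U_K$ be independent Haar matrices in $\mathrm{SO}(N)$, where $K\le kD$. Let $1\le t\le2k^2$, and let $A\ge1$ be fixed. For each $S$ in some collection of $t$-element subsets of $[K]$, let $w_S$ be a square matrix that depends only on $(U_a)_{a\in S}$. Assume that the $w_S$ have a common size of at most $N^{2k^2}$, and that in operator norm they are bounded by $A$ and $A$-Lipschitz. Assume also that $w_S$ has mean zero in each $U_a$, $a\in S$, when the other variables are fixed. Then, for $D\ge C_A$, with probability at least $1-e^{-D}$,
\[
\sum_S|\tr(\rho w_S)|^2\le C_A\log^tD\qquad\text{for all states $\rho$.}
\]
\end{lemma}
\begin{proof}
For a complex unit vector $c=(c_S)$, let $f_c=\|\sum_Sc_Sw_S\|$. The sum in the statement is at most $\sup_cf_c^2$.

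Order each set as $S=\{a_1>\dots>a_t\}$. Fix $a_1,\dots,a_{i-1}$, and let $X_a$ be the sum of the terms $c_Sw_S$ whose first $i$ elements are $a_1,\dots,a_{i-1},a$. Then $X_a$ depends only on $U_{a_1},\dots,U_{a_{i-1}}$ and $U_1,\dots,U_a$, and it has mean zero in $U_a$. So the $X_a$ are martingale differences, and \eqref{eq:martingale} gives $\tnorm{\sum_aX_a}^2\le\kappa\sum_a\tnorm{X_a}^2$. Applying this for $i=1,\dots,t$ yields $\tnorm{\sum_Sc_Sw_S}\le A\kappa^{t/2}$. With $\kappa=2k^2\log N$, we obtain $\EE f_c\le eA\kappa^{t/2}\le C_A\log^{t/2}D$.

The function $f_c$ is $AK^{t/2}$-Lipschitz. The sphere of coefficient vectors has a $\frac12$-net with at most $5^{2K^t}$ points, and $\sup_cf_c$ is at most twice the maximum over this net. By \eqref{eq:concentration}, the probability that $f_c\ge\EE f_c+1$ at some point of the net is at most
\[
5^{2K^t}\exp\big(-(N-2)/(24A^2K^t)\big).
\]
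Since $N\ge D^{2t+1}$, this is at most $e^{-D}$ for large $D$.
\end{proof}

For a family $W=(W_1,\dots,W_D)$ of real orthogonal matrices, define
\[
T_W(\rho)=\sum_{a\ne b}\tr(\rho\,W_b^\top W_a)\,\ket a\bra b .
\]
The map $T_W+\tr(\cdot)I$ is real and CP, because it is a partial trace of $V\rho V^\top$ with $V=\sum_a\ket a\ox W_a$. Given matrices $U_{l,a}\in\mathrm{SO}(N)$ for $l\in[k]$ and $a\in[D]$, we use three families of color $l$:
\begin{itemize}
\item the \emph{plain} family, $W_a=U_{l,a}$;
\item the \emph{split} family, $W_a=U_{l,a}\ox I_N$ for $a\le D/2$ and $W_a=I_N\ox U_{l,a}$ for $a>D/2$;
\item the \emph{transposed split} family, obtained by transposing each member of the split family.
\end{itemize}

\begin{proposition}\label{prop:estimates}
For all large $D$, the matrices $U_{l,a}$ can be chosen so that the following hold for all states $\rho$. Here $T_1,\dots,T_j$ are the maps of any $j\le k^2$ of the above families, with repetitions allowed.
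\begin{enumerate}
\item[(a)] $\|(T_1\ox\cdots\ox T_j)(\rho)\|_\frob^2\le CD^j$.
\item[(b)] $\|(T_1\ox\cdots\ox T_j)(\rho)\|_\frob^2\le C\log^{2j}D$ if the colors are pairwise distinct.
\item[(c)] For each family $W$ we have $(T_W\ox T_W)(\rho)=B+R$ with $B\ge0$, $\tr B=D$ and $\|R\|_\frob^2\le CD\log^4D$.
\item[(d)] For each plain family $W$ we have $(T_W\ox T_W)(\rho)=D\bra{\Omega_N}\rho\ket{\Omega_N}\,\ket{\Omega_D}\bra{\Omega_D}+R$ with $\|R\|_\frob^2\le CD\log^4D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose the $U_{l,a}$ independently from the Haar measure. We apply Lemma~\ref{lem:khintchine} to polynomially many collections, so for large $D$ all of its conclusions hold simultaneously with positive probability.

Let $W^{(i)}$ be the family of $T_i$. The nonzero entries of $(T_1\ox\cdots\ox T_j)(\rho)$ are among the numbers $\tr(\rho w)$, where $w$ runs over the \emph{words}
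\[
w=\bigotimes_{i=1}^j\big(W^{(i)}_{b_i}\big)^\top W^{(i)}_{a_i},\qquad a_i\ne b_i.
\]
Each word contains $2j$ occurrences of variables $U_{l,a}$. Let $S$ be the set of variables that occur an odd number of times, and let $E$ be the set of those that occur a positive even number of times. Since $N$ is even, $-U_{l,a}$ has the same law as $U_{l,a}$. Hence $w$ has mean zero in each variable of $S$.

If $S\ne\emptyset$, then $|E|\le j-1$, and each pair $(E,S)$ belongs to at most $C$ words. We can therefore divide the words with $S\ne\emptyset$ into at most $CD^{j-1}$ collections, in each of which $E$ and $|S|$ are fixed and the sets $S$ are distinct. For each collection, condition on the variables in $E$ and apply Lemma~\ref{lem:khintchine}. This gives
\begin{equation}\label{eq:odd}
\sum_{w:\,S\ne\emptyset}|\tr(\rho w)|^2\le CD^{j-1}\log^{2j}D .
\end{equation}
A word with $S=\emptyset$ contains at most $j$ distinct variables. There are at most $CD^j$ such words, and each has norm one. This proves (a). If the colors are pairwise distinct, all $2j$ variables are distinct. Then $E=\emptyset$ and $C$ collections suffice, which proves (b).

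For $T_W\ox T_W$, the words with $S=\emptyset$ are
\[
w_{ab}=(W_b\ox W_b)^\top(W_a\ox W_a)\qquad\text{and}\qquad w'_{ab}=W_b^\top W_a\ox W_a^\top W_b\qquad(a\ne b).
\]
The entries of a Haar matrix $U$ satisfy $\EE\,U_{xy}U_{x'y'}=\delta_{xx'}\delta_{yy'}/N$. Therefore $\EE\,U\ox U=P:=\ket{\Omega_N}\bra{\Omega_N}$, and $\EE\,U\ox U^\top$ is $1/N$ times the swap operator. Let $\EE_a$ denote the expectation over $U_{l,a}$, where $l$ is the color of $W$. The factorizations
\[
w'_{ab}=(W_b^\top\ox I)(W_a\ox W_a^\top)(I\ox W_b)=(I\ox W_a^\top)(W_b^\top\ox W_b)(W_a\ox I)
\]
show that $\EE_aw'_{ab}$ and $\EE_bw'_{ab}$ have norm at most $1/N$. So $(1-\EE_a)(1-\EE_b)w'_{ab}$ is within $3/N$ of $w'_{ab}$ and satisfies the assumptions of Lemma~\ref{lem:khintchine}. Applying the lemma separately to $a<b$ and to $a>b$ gives
\begin{equation}\label{eq:crossed}
\sum_{a\ne b}|\tr(\rho w'_{ab})|^2\le C\log^2D .
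\end{equation}
Set $w_{aa}=I$ and $B=\sum_{a,b}\tr(\rho w_{ab})\ket{aa}\bra{bb}$. This is a Gram matrix of $D$ unit vectors, so $B\ge0$ and $\tr B=D$. The remainder consists of the entries in \eqref{eq:odd} and \eqref{eq:crossed} and of $D$ diagonal entries equal to $-1$. This proves (c).

For a plain family, $\EE_aw_{ab}=\EE_bw_{ab}=P$ when $a\ne b$. Lemma~\ref{lem:khintchine} applied to $w_{ab}-P$ gives $\sum_{a,b}|\tr(\rho w_{ab})-\tr(\rho P)|^2\le D+C\log^2D$. Together with (c), this proves (d).
\end{proof}

\subsection{The common form of the channels}
Put
\[
\lambda=D^{1/(2q)}\le D^{1/4},\qquad\delta=\sqrt{\lambda/D}.
\]
In both constructions $d=mD$, where $m$ does not depend on $D$, and
\begin{equation}\label{eq:Z}
Z_{l,s}(\rho)=\delta\bigoplus_{y=1}^mT_{l,s}\big(\Theta^s_y(\rho)\big).
\end{equation}
Here $T_{l,s}$ is the map of one of the families of color $l$, and each $\Theta_y^s$ is real, CP and trace non-increasing. The identity
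\[
T_{l,s}\circ\Theta_y^s+\tr(\cdot)I=\big(T_{l,s}+\tr(\cdot)I\big)\circ\Theta_y^s+\big(\tr(\cdot)-\tr\Theta_y^s(\cdot)\big)I
\]
shows that $Z_{l,s}+\delta\tr(\cdot)I$ is CP. So for large $D$, formula \eqref{eq:Gamma} defines real channels that satisfy (P1). In the rest of this section, $o(\cdot)$ refers to $D\to\infty$ and is uniform in the input state.

\begin{lemma}\label{lem:common}
For the maps \eqref{eq:Z}, we have $\|Z_\cL(\rho)\|=o(1)$ if the colors in $\cL$ are pairwise distinct. Moreover, $Q(Z_\cL(\rho))=o(D^{-3/2})$ unless $\cL$ has length two and its labels have the same color.
\end{lemma}
\begin{proof}
If $\cL$ has length $j$, each diagonal block of $Z_\cL(\rho)$ has size $D^j$ and equals $\delta^j(T_1\ox\cdots\ox T_j)(\rho')$ for some $\rho'\ge0$ of trace at most one. We use Proposition~\ref{prop:estimates} and Lemma~\ref{lem:Q}(c). For distinct colors, the squared Frobenius norm of a block is at most $C(\lambda D^{-1}\log^2D)^j=o(1)$. Hence $Q\le C(\lambda D^{-2}\log^2D)^j=o(D^{-3/2})$. For any list with $j\ge3$, the squared norm is at most $C\lambda^j$. Hence $Q\le CD^{-j}\lambda^{jq/2}=CD^{-3j/4}=o(D^{-3/2})$.
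\end{proof}

In the same way, the remainders in Proposition~\ref{prop:estimates}(c,d) satisfy
\begin{equation}\label{eq:remainder}
\|\delta^2R\|_\frob^2\le C\lambda^2D^{-1}\log^4D=o(1),\qquad Q(\delta^2R)=o(D^{-2}).
\end{equation}
We will take $g$ to be a fixed positive multiple of $D^{-3/2}$. It then remains to prove (P2), and to prove (P3) for two labels of the same color.

\subsection{Orders $0<p<2$}
Here $q=2$ and $\delta^4=\lambda^2/D^2=D^{-3/2}$. Take $m=1$ and $\Theta_1^s=\mathrm{id}$. The lock of color $l$ uses the split family $W$, and its key uses the transposed split family. For two equal channels, the leading correlations form a positive matrix of small trace. For a lock and its key, they spread over order $D^2$ eigenvalues, which is worth more when $p<2$.

\paragraph{Two equal labels}
Since $\varphi''(z)\to0$ as $z\to\infty$, we have $\varphi(\lambda)=o(\lambda^2)$. Proposition~\ref{prop:estimates}(c), Lemma~\ref{lem:Q}(a,d) and \eqref{eq:remainder} give
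\[
Q\big((Z_{l,s}\ox Z_{l,s})(\rho)\big)\le C\big(Q(\delta^2B)+Q(\delta^2R)\big)\le CD^{-2}\varphi(\lambda)+o(D^{-2})=o(D^{-3/2}).
\]

\paragraph{A lock and its key}
Proposition~\ref{prop:estimates}(a) and Lemma~\ref{lem:Q}(c) give $Q((Z_{l,0}\ox Z_{l,1})(\rho))\le CD^{-3/2}$ for every $\rho$. For the lower bound, take $\rho=\ket{\Omega_{N^2}}\bra{\Omega_{N^2}}$ and write the output of $\Gamma_{l,0}\ox\Gamma_{l,1}$ as $(I+Z)/D^2$. The matrix $Z$ has zero diagonal. If $a\le D/2<b$, then $W_a$ commutes with $W_b^\top$, and so
\[
\bra{ab}Z\ket{ba}=\delta^2\tr\big(\rho\,(W_b^\top W_a\ox W_aW_b^\top)\big)=\delta^2 .
\]
Here we used that $O\ox O$ fixes $\Omega_{N^2}$ for every real orthogonal $O$. Lemma~\ref{lem:Q}(e), applied to the $D^2/4$ vectors $(\ket{ab}+\ket{ba})/\sqrt2$, gives
\[
Q(Z)\ge\tfrac14\varphi(\delta^2)=\big(\tfrac p8+o(1)\big)D^{-3/2}.
\]
By \eqref{eq:deficit}, property (P2) holds for large $D$ with $g=\frac p{16}D^{-3/2}$. This proves Theorem~\ref{thm:system} for $0<p<2$.

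\subsection{Non-integer orders $p>2$}
Now the large eigenvalue in Proposition~\ref{prop:estimates}(d) dominates, and we control its size through the maps $\Theta_y^s$. For two families $(\Lambda^0_y)_{y\in[m]}$ and $(\Lambda^1_y)_{y\in[m]}$ of CP maps from $u\times u$ matrices to $v\times v$ matrices, define
\[
\beta^{ss'}_{yy'}(\rho)=\bra{\Omega_v}(\Lambda^s_y\ox\Lambda^{s'}_{y'})(\rho)\ket{\Omega_v},\qquad
G_{ss'}=\max_\rho\sum_{y,y'}\beta^{ss'}_{yy'}(\rho)^p,
\]
where $\rho$ ranges over the states on $\CC^u\ox\CC^u$.

\begin{proposition}\label{prop:finite}
Let $p>2$ be a non-integer and let $\varepsilon>0$. There are two such families of real, trace non-increasing CP maps, with $v$ a power of two, for which $G_{01}>0$ and $G_{00},G_{11}\le\varepsilon G_{01}$.
\end{proposition}
\begin{proof}
We first show that the kernel $(1+xx')^p$ is not positive semidefinite (cf.~\cite{FH77}). Let $j=\lceil p\rceil+1$, so that $\binom pj<0$. Put $x_i=ih$ and $c_i=(-1)^{j-i}\binom ji$ for $0\le i\le j$. The sum $\sum_ic_ii^t$ vanishes for $t<j$ and equals $j!$ for $t=j$. For small $h\in(0,1/j)$, the binomial series therefore gives
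\begin{equation}\label{eq:negative}
\sum_{i,i'}c_ic_{i'}(1+x_ix_{i'})^p=\binom pj(j!)^2h^{2j}+O(h^{2j+2})<0 .
\end{equation}
Fix such an $h$, and write $c_i=c_i^0-c_i^1$ with $c_i^0,c_i^1\ge0$.

Take $u=2$ and $v=4$. For $M>0$, let the family $s$ consist of the maps
\[
\Lambda^s_*(X)=MX\oplus0,\qquad
\Lambda^s_i(X)=0\oplus(c_i^s)^{1/p}\diag\big((1+x_i)X_{11},(1-x_i)X_{22}\big)\quad(0\le i\le j).
\]
The outputs of $\Lambda_*^s$ and $\Lambda_i^{s'}$ have orthogonal supports, so $\beta^{ss'}_{*i}=\beta^{ss'}_{i*}=0$. We also have $4\beta^{ss'}_{**}(\rho)=2M^2\bra{\Omega_2}\rho\ket{\Omega_2}$, whose only maximizer is $\rho_0=\ket{\Omega_2}\bra{\Omega_2}$. The remaining terms are continuous in $\rho$, do not depend on $M$, and satisfy
\[
4\beta^{ss'}_{ii'}(\rho_0)=(c_i^sc_{i'}^{s'})^{1/p}(1+x_ix_{i'}).
\]
As $M\to\infty$, the maximizers in the definition of $G_{ss'}$ converge to $\rho_0$. Hence
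\[
4^pG_{ss'}-(2M^2)^p\longrightarrow\sum_{i,i'}c_i^sc_{i'}^{s'}(1+x_ix_{i'})^p .
\]
By \eqref{eq:negative}, for large $M$ we have $G_{01}>(G_{00}+G_{11})/2\ge\sqrt{G_{00}G_{11}}>0$. Multiplying the family $s$ by $\alpha_s>0$ multiplies $G_{ss'}$ by $(\alpha_s\alpha_{s'})^p$. We may thus assume that $G_{00}=G_{11}<G_{01}$ and that every map is trace non-increasing.

Finally, we amplify the ratio. Each $G_{ss'}$ has the form $\max_\rho\sum_z\tr(P_z\rho)^p$ with $P_z\ge0$, and such maxima are multiplicative under tensor products of the families $(P_z)$. Product states give one inequality. The other follows from
\[
\tr\big((P_z\ox P'_{z'})\rho\big)=\tr(P_z\rho_1)\,\tr(P'_{z'}\rho^{(z)}),
\]
where $\rho_1$ is the first marginal and $\rho^{(z)}$ is the state of the second factor conditioned on $P_z$. Replacing each family by all $t$-fold tensor products of its members therefore replaces $G_{ss'}$ by $G_{ss'}^t$. A large $t$ completes the proof.
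\end{proof}

Fix these families, and let $D$ be so large that $v$ divides $N$. Identify $\CC^N$ with $\CC^v\ox\CC^{N/v}$. In \eqref{eq:Z}, use the plain family for both the lock and the key, and take $\Theta_y^s=\Lambda_y^s\ox\mathrm{id}_{N/v}$.

For an input $\rho$ of two channels, put $\rho'=\bra{\Omega_{N/v}}\rho\ket{\Omega_{N/v}}$. This is a positive matrix on $\CC^u\ox\CC^u$ of trace at most one, and every state on that space arises in this way. By Proposition~\ref{prop:estimates}(d), the block $(y,y')$ of $(Z_{l,s}\ox Z_{l,s'})(\rho)$ equals
\begin{equation}\label{eq:block}
\lambda\,\beta^{ss'}_{yy'}(\rho')\,\ket{\Omega_D}\bra{\Omega_D}+\delta^2R_{yy'},
\end{equation}
where $R_{yy'}$ satisfies \eqref{eq:remainder}. Since $\lambda^p=D^{1/2}$, we have $\varphi(\lambda\beta+o(1))=D^{1/2}(\beta^p+o(1))/(p-1)$ uniformly in $\beta\in[0,1]$. Put
\[
g=\frac{G_{01}}{2(p-1)m^2}\,D^{-3/2}.
\]
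Lemma~\ref{lem:Q}(a) and \eqref{eq:block} give
\[
Q\big((Z_{l,s}\ox Z_{l,s'})(\rho)\big)\le\big(2C_2\,G_{ss'}/G_{01}+o(1)\big)\,g,
\]
where $C_2$ is the constant of that lemma. Choosing $\varepsilon=\eta/(4C_2)$ and then $D$ large proves (P3) with $C_0=3C_2$.

For (P2), choose $\rho$ so that $\rho'$ attains $G_{01}$, and write the output of $\Gamma_{l,0}\ox\Gamma_{l,1}$ as $(I+Z)/d^2$. Apply Lemma~\ref{lem:Q}(e) to the $m^2$ copies of $\Omega_D$, one in each block. The terms of \eqref{eq:expansion} with $|S|=1$ have expectation zero in these vectors, because $T_W$ takes traceless values. So \eqref{eq:block} gives $Q(Z)\ge(2+o(1))g$, and (P2) follows from \eqref{eq:deficit}. This completes the proof of Theorem~\ref{thm:system}.

\section{Channels with a late violation}\label{sec:late}
In this section we prove Theorem~\ref{thm:main}. Take a system with accuracy $\eta$ from Theorem~\ref{thm:system}. From now on, $o(\cdot)$ refers to $\eta\to0$ with $p$, $k$ and $r$ fixed.

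\subsection{Adding a missing key}
Define the \emph{hub} $\cA_0$ and the keys $\cA_1,\dots,\cA_k$ by
\[
\cA_0=\Gamma_{1,0}\ox\cdots\ox\Gamma_{k,0},\qquad\cA_l=\Gamma_{l,1}\quad(l\in[k]).
\]
For a vector $\mu=(\mu_0,\dots,\mu_k)$ of nonnegative integers, put $|\mu|=\sum_l\mu_l$ and $\Delta(\mu)=\Delta(\bigotimes_l\cA_l^{\ox\mu_l})$, with $\Delta(0)=0$. If $1\le|\mu|\le k$, this tensor product equals $\Gamma_\cL$ for a list $\cL$. Let $\mathbf e_0,\dots,\mathbf e_k$ be the coordinate vectors.

\begin{proposition}\label{prop:key}
Let $|\mu|\le k$.
\begin{enumerate}
\item[(a)] If $\mu_0=0$, then $\Delta(\mu)=o(g)$.
\item[(b)] If $\mu_0\ge1$ and $\mu_l=0$ for some $l\in[k]$, then $\Delta(\mu+\mathbf e_l)\ge\Delta(\mu)+g-o(g)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\mu_0=0$, no sublist in \eqref{eq:expansion} is matched. Part (a) then follows from (P3), Lemma~\ref{lem:Q}(a) and \eqref{eq:deficit}.

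For (b), let $\rho$ attain $\Delta(\mu)$. Write the sum \eqref{eq:expansion} as $A+B$, where $B$ collects the sets $S$ that contain at least one of the $\mu_0$ locks of color $l$. None of these sublists is matched, because the key of color $l$ is absent. Hence $Q(A)\le Cg$ and $Q(B)\le C\eta g$. Since $\varepsilon$ is arbitrary in Lemma~\ref{lem:Q}(b), we obtain
\[
Q(A+B)\le Q(A)+o(g).
\]
Let $\rho'$ be the reduced state of $\rho$ after the inputs of these $\mu_0$ locks are discarded. Up to an identity factor, $A$ is the sum \eqref{eq:expansion} for the remaining channels with input $\rho'$. By \eqref{eq:deficit} and $g\le\eta$, their output has deficit at least $\Delta(\mu)-o(g)$.

We now choose an input for $\mu+\mathbf e_l$ as a product of three states. The remaining channels receive $\rho'$. One lock of color $l$ and the new key receive a state with output deficit at least $g$, which exists by (P2). The other locks of color $l$ receive any state. Deficits are nonnegative and add over product states, so (b) follows.
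\end{proof}

\subsection{Choice of the costs}
Give each key the cost $c_l=g/2$, for $l\in[k]$, and give the hub the cost
\[
c_0=\max\Big\{\frac1{\mu_0}\Big(\Delta(\mu)-\frac g2\sum_{l=1}^k\mu_l\Big):\ |\mu|\le k,\ \mu_0\ge1\Big\}.
\]
Taking $\mu=\mathbf e_0+\mathbf e_1$ and using (P2) shows that $c_0\ge g/2$. Define the net gain
\[
\gamma(\mu)=\Delta(\mu)-\sum_{l=0}^kc_l\mu_l .
\]

Let $d_l$ be the output dimension of $\cA_l$, and put $H=k\log d$, so that $H\ge\log d_l$ for all $l$. Every nonnegative number is the R\'enyi entropy of some diagonal state. Choose diagonal states with
\[
S_p(\sigma_l)=H-\log d_l+c_l\quad(0\le l\le k),\qquad S_p(\sigma_{k+1})=H.
\]
Put $\cB_l(\rho)=\cA_l(\rho)\ox\sigma_l$ for $0\le l\le k$. Let the idle channel $\cB_{k+1}$ have a one-dimensional input and the output $\sigma_{k+1}$. The channel of Theorem~\ref{thm:main} is the real channel
\[
\cN=\cB_0\oplus\cB_1\oplus\cdots\oplus\cB_{k+1}.
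\]

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
By \eqref{eq:directsum},
\begin{equation}\label{eq:value}
\Smin(\cN^{\ox n})=nH-\max_{|\mu|\le n}\gamma(\mu),
\end{equation}
where $n-|\mu|$ uses are idle. Let $|\mu|\le k$. If $\mu_0\ge1$, then $\gamma(\mu)\le0$ by the definition of $c_0$. If $\mu_0=0$ and $\mu\ne0$, then Proposition~\ref{prop:key}(a) gives $\gamma(\mu)\le o(g)-g/2<0$ for small $\eta$. Since $\gamma(0)=0$, formula \eqref{eq:value} gives $\Smin(\cN^{\ox n})=nH$ for all $n\le k$. This proves (i).

Let $\mu^*$ attain the maximum that defines $c_0$, so that $\gamma(\mu^*)=0$. It contains a hub, and hence at most $k-1$ keys. Thus $\mu^*_l=0$ for some $l\in[k]$. For small $\eta$, Proposition~\ref{prop:key}(b) gives
\[
\gamma(\mu^*+\mathbf e_l)\ge\gamma(\mu^*)+g-o(g)-\frac g2>0 .
\]
Since $|\mu^*+\mathbf e_l|\le k+1$, part (ii) follows from \eqref{eq:value}.
\end{proof}

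\subsection{Inputs in the NTT format}
It remains to show that inputs of bounded rank never recover the costs, however many copies are used.

\begin{proposition}\label{prop:ntt}
Let $\eta$ be sufficiently small in terms of $p$, $k$ and $r$. For every $n$, all $l_1,\dots,l_n\in\{0,\dots,k\}$, and every NTT tensor $\psi$ of rank at most $r$ with one core for each $\cA_{l_i}$,
\[
\Delta\big((\cA_{l_1}\ox\cdots\ox\cA_{l_n})(\ket\psi\bra\psi)\big)\le C_r\,n\,\eta g .
\]
\end{proposition}
\begin{proof}
We use induction on $n$; the case $n=0$ is trivial. Write $\cA_{l_1}=(\tr(\cdot)I+Z)/d_{l_1}$. The factors of $\cA_{l_1}$ have distinct colors. So \eqref{eq:expansion}, (P3) and (P4) give $\|Z(\rho)\|\le2^k\eta\le1$ and $Q(Z(\rho))\le C\eta g$ for all states $\rho$. Since $z^2\le C\varphi(z)$ on $[-1,1]$, we also have $\tau(Z(\rho)^2)\le C\eta g$.

Write $\psi=\sum_\alpha x_\alpha\ox y_\alpha$ with at most $r$ orthonormal vectors $x_\alpha$ in the first factor. Each nonzero $y_\alpha$ is a multiple of an NTT tensor of rank at most $r$. By polarization, the traceless matrices $Z_{\alpha\beta}=Z(\ket{x_\alpha}\bra{x_\beta})$ satisfy $\|Z_{\alpha\beta}\|\le2$ and $\tau(|Z_{\alpha\beta}|^2)\le C\eta g$.

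Let $\sigma_{\alpha\beta}$ be the image of $\ket{y_\alpha}\bra{y_\beta}$ under the other $n-1$ channels, and let $\sigma=\sum_\alpha\sigma_{\alpha\alpha}$. The state $\sigma$ is invertible by (P1). The matrices $K_{\alpha\beta}=\sigma^{-1/2}\sigma_{\alpha\beta}\sigma^{-1/2}$ form a positive block matrix whose diagonal blocks sum to $I$, so $\|K_{\alpha\beta}\|\le1$. The full output is
\[
\omega=\frac1{d_{l_1}}(I\ox\sigma^{1/2})(I+Y)(I\ox\sigma^{1/2}),\qquad Y=\sum_{\alpha,\beta}Z_{\alpha\beta}\ox K_{\alpha\beta},
\]
and $-I\le Y\le2r^2I$. Let $\langle\cdot\rangle$ denote the expectation in the state $(I/d_{l_1})\ox(\sigma^p/\tr\sigma^p)$. Then $\langle Y\rangle=0$, and the triangle inequality gives $\langle Y^2\rangle\le C_r\eta g$.

For $A,B\ge0$, the Araki--Lieb--Thirring inequality~\cite{Ara90} states that $\tr(BAB)^p\le\tr(B^pA^pB^p)$ if $p\ge1$, and that the reverse holds if $0<p\le1$. For $p\ne1$ it yields
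\[
\Delta(\omega)\le\Delta(\sigma)+\frac1{p-1}\log\big\langle(I+Y)^p\big\rangle .
\]
Since $|(1+z)^p-1-pz|\le C_rz^2$ on $[-1,2r^2]$, the last term is at most $C_r\eta g$. For $p=1$, we pass to the limit in this inequality. The last term becomes $\langle(I+Y)\log(I+Y)\rangle\le\langle Y+Y^2\rangle\le C_r\eta g$. These constants do not depend on $n$. Finally, $\sigma$ is a mixture of outputs of NTT tensors of rank at most $r$. Quasi-convexity and the induction hypothesis give $\Delta(\sigma)\le C_r(n-1)\eta g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The output $\cN^{\ox n}(\ket\psi\bra\psi)$ is a mixture of outputs of channels $\cB_{l_1}\ox\cdots\ox\cB_{l_n}$. Their inputs are normalized images of $\psi$ under products of local projections, so they are NTT tensors of rank at most $r$. The one-dimensional inputs of the idle uses can be omitted. By Proposition~\ref{prop:ntt}, a component with multiplicities $\mu$ has entropy at least
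\[
nH+\sum_{l=0}^k(c_l-C_r\eta g)\mu_l .
\]
Every cost is at least $g/2$. For small $\eta$, the displayed quantity is therefore at least $nH=n\Smin(\cN)$. Quasi-convexity of the deficit completes the proof.
\end{proof}

\section{Applications in quantum information theory}\label{sec:apps}
In this section we return to the two-letter conjecture and to the classical capacity.

\subsection{The two-letter conjecture}
The next result is the only one that relies on~\cite{Conj26}.

\begin{corollary}\label{cor:dichotomy}
For $p\in(0,\infty]$, the following are equivalent.
\begin{enumerate}
\item[(a)] $p\in\{2,3,\dots\}\cup\{\infty\}$.
\item[(b)] The identity \eqref{eq:twoletter} holds.
\item[(c)] There is an integer $k\ge2$ such that every real channel with $\Smin(\cN^{\ox k})=k\Smin(\cN)$ satisfies $\Smin(\cN^{\ox n})=n\Smin(\cN)$ for all $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
The implication from (a) to (b) is the theorem of~\cite[Section~3]{Conj26}. Assume (b), and let $\cN$ be real and additive on two copies. Then $2\Smin(\cN^{\ox n})\ge\Smin(\cN^{\ox2n})=2n\Smin(\cN)$, which gives (c) with $k=2$. Theorem~\ref{thm:main} shows that (c) implies (a).
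\end{proof}

For the search in~\cite{PZGWY25}, this separates two regimes. At integer orders $p\ge2$, two copies with unrestricted rank decide whether a real channel violates additivity. At $p=1$ and at non-integer orders, many copies can reveal a violation that is absent on fewer, and no bound on the number of copies or on the rank works for all real channels.

\subsection{The Holevo quantity}
Recall that $\chi(\cM)$ is the maximum of $S_1(\sum_i\pi_i\cM(\rho_i))-\sum_i\pi_iS_1(\cM(\rho_i))$ over all ensembles $(\pi_i,\rho_i)$.

\begin{corollary}\label{cor:holevo}
For every $k\ge2$ there is a finite-dimensional real channel $\cM$ such that $\chi(\cM^{\ox n})=n\chi(\cM)$ for $n\le k$ and $\chi(\cM^{\ox n})>n\chi(\cM)$ for $n\ge k+1$.
\end{corollary}
\begin{proof}
We use Shor's extension~\cite{Sho04}. Take $\cN$ from Theorem~\ref{thm:main} with $p=1$, and embed its output space in $t$ qubits. The channel $\cM$ measures an additional input register to obtain $(a,b)\in\{0,1\}^t\times\{0,1\}^t$, applies $\cN$, and conjugates the output by the real Pauli matrix $\bigotimes_i(\sigma^x)^{a_i}(\sigma^z)^{b_i}$. Every output of $\cM^{\ox n}$ is a mixture of unitary conjugates of outputs of $\cN^{\ox n}$. Its entropy is therefore at least $S_1^{\min}(\cN^{\ox n})$. An optimal input of $\cN^{\ox n}$, sent with uniformly random Pauli labels, attains this bound and has a maximally mixed average output. Hence
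\[
\chi(\cM^{\ox n})=nt\log2-S_1^{\min}(\cN^{\ox n})\qquad\text{for all $n$},
\]
and the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For the von Neumann entropy and for every positive non-integer R\'enyi order, the first additivity violation of a real channel can occur on any prescribed number $n\ge3$ of copies. The violation can also be hidden from all NTT inputs up to a prescribed rank. Combined with~\cite{Conj26}, this shows that among positive orders the two-letter identity holds exactly at the integers $p\ge2$ and at $p=\infty$.

Several questions remain. Our channels are not explicit, their dimensions are very large, and the violations we certify are small. We have not treated the order $p=0$. Our dimensions also grow with $k$, so we do not know whether the number of copies needed to see a violation can be bounded in terms of $p$ and the dimensions of the channel.

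\begin{thebibliography}{99}\small

\bibitem{Ara90} H.~Araki, \emph{On an inequality of Lieb and Thirring}, Lett. Math. Phys., 19 (1990), pp.~167--170.

\bibitem{Reg26} \emph{Classical capacity of quantum channels: Optimal signals and regularization}, preprint, arXiv:2612.29236.

\bibitem{Col18} B.~Collins, \emph{Haagerup's inequality and additivity violation of the minimum output entropy}, Houston J. Math., 44 (2018), pp.~253--261.

\bibitem{CY22} B.~Collins and S.-G.~Youn, \emph{Additivity violation of the regularized minimum output entropy}, Doc. Math., 27 (2022), pp.~1299--1320.

\bibitem{CEMOPS15} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia, and S.~Strelchuk, \emph{Unbounded number of channel uses may be required to detect quantum capacity}, Nat. Commun., 6 (2015), 6739.

\bibitem{ES15} D.~Elkouss and S.~Strelchuk, \emph{Superadditivity of private information for any number of uses of the channel}, Phys. Rev. Lett., 115 (2015), 040501.

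\bibitem{Conj26} \emph{Exact multiplicativity under conjugate pairing: $\mathsf{QMA}(k)$ parallel repetition, channel norms, and entanglement}, preprint, arXiv:2612.47141.

\bibitem{FH77} C.~H.~FitzGerald and R.~A.~Horn, \emph{On fractional Hadamard powers of positive definite matrices}, J. Math. Anal. Appl., 61 (1977), pp.~633--642.

\bibitem{FW07} M.~Fukuda and M.~M.~Wolf, \emph{Simplifying additivity problems using direct sum constructions}, J. Math. Phys., 48 (2007), 072101.

\bibitem{Has09} M.~B.~Hastings, \emph{Superadditivity of communication capacity using entangled inputs}, Nat. Phys., 5 (2009), pp.~255--257; equation numbers refer to arXiv:0809.3972.

\bibitem{HW08} P.~Hayden and A.~Winter, \emph{Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$}, Comm. Math. Phys., 284 (2008), pp.~263--280.

\bibitem{HNTW22} D.~Huang, J.~Niles-Weed, J.~A.~Tropp, and R.~Ward, \emph{Matrix concentration for products}, Found. Comput. Math., 22 (2022), pp.~1767--1799.

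\bibitem{LLNW26} D.~Leung, B.~Lovitz, I.~Nechita, and P.~Wu, \emph{Counterexamples to additivity of minimum output $p$-R\'enyi entropy of quantum channels for all $p\ge0$}, preprint, arXiv:2607.15210.

\bibitem{Mec19} E.~S.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{Mon13} A.~Montanaro, \emph{Weak multiplicativity for random quantum channels}, Comm. Math. Phys., 319 (2013), pp.~535--555.

\bibitem{PZGWY25} R.~Peng, C.~Zhu, B.~Gao, X.~Wang, and Y.-x.~Yuan, \emph{Normalized tensor train decomposition}, preprint, arXiv:2511.04369.

\bibitem{RX16} \'E.~Ricard and Q.~Xu, \emph{A noncommutative martingale convexity inequality}, Ann. Probab., 44 (2016), pp.~867--882.

\bibitem{Sho04} P.~W.~Shor, \emph{Equivalence of additivity questions in quantum information theory}, Comm. Math. Phys., 246 (2004), pp.~453--472.

\bibitem{Wang26} J.~Wang, \emph{Unbounded Holevo additivity gaps in finite dimensions}, preprint, arXiv:2609.18222.

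\bibitem{WH02} R.~F.~Werner and A.~S.~Holevo, \emph{Counterexample to an additivity conjecture for output purity of quantum channels}, J. Math. Phys., 43 (2002), pp.~4353--4357.

\bibitem{ZZCW26} G.~Zhen, C.~Zhu, R.~Chen, and X.~Wang, \emph{Almost one bit violation of minimum-output R\'enyi entropy additivity simultaneously at all orders}, preprint, arXiv:2609.18747.

\end{thebibliography}
\end{document}
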